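\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithmic}

\def\bx{{\bf x}}
\def\by{{\bf y}}
\def\bby{{\bf \bar{y}}}
\def\bw{{\bf w}}
\def\bv{{\bf v}}
\def\bV{{\bf V}}
\def\bu{{\bf u}}
\def\bz{{\bf z}}
\def\bd{{\bf d}}
\def\be{{\bf e}}
\def\bh{{\bf h}}
\def\bq{{\bf q}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\REG}{\text{REGRET}}
\newcommand{\POOR}{\text{POOR}}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\floatstyle{boxed}
\restylefloat{figure}

\title{Learning from Preference Feedback with\\ Logarithmically Many Poor Predictions in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a new algorithm for online learning with preference feedback, where a user answers each prediction with a somewhat better object. The Preference Perceptron of Shivaswamy and Joachims has dimension-free total regret $O(\sqrt T)$ in this model, but it can spend that regret on $\Omega(\sqrt T)$ very poor predictions. Our algorithm is deterministic, runs in polynomial time, and keeps the perceptron's bound up to a constant. In addition, without noise and for any fixed feedback quality, its total regret on \emph{every} set of $k$ rounds is $O(k^{3/4}\log^{1/4}T)$. Hence only $O(\varepsilon^{-4}\log T)$ predictions are $\varepsilon$-suboptimal, for all $\varepsilon$ at once, in any dimension and with no margin assumption. The factor $\log T$ is optimal. We also show that algorithms which reach the objects only through an argmax oracle must make $\Omega(\sqrt T)$ poor predictions. Under the bipartite planted clique conjecture, nearly the same holds for every efficient algorithm once slight noise is allowed in each round.
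\end{abstract}

\section{Introduction}

A search engine or a recommender system that learns from its users is judged one request at a time. A list that is slightly out of order goes unnoticed, while a useless one does not. Average regret does not separate the two, as these examples show:
\begin{description}
\item[Web Search:] Most queries have many nearly equivalent results, and users click on them in an almost arbitrary order. A rare kind of query has one right answer. A ranker can fail on every query of that kind and still have vanishing average regret.
\item[Movie Recommendation:] A service makes a million recommendations. A total regret of one thousand could mean that each was off by a thousandth, or that a thousand of them were entirely wrong.
\end{description}
The system cannot simply concentrate on the rounds that matter. A preference shows which of two objects is better, but not by how much. Even after the feedback, a serious error and a harmless one look the same.

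Shivaswamy and Joachims \cite{SJ11} formalized learning from such feedback and proved that their Preference Perceptron has total regret $O(\sqrt T)$, independently of the number $N$ of features. No better dimension-free bound on the total is possible \cite{SJ12}. They also considered convex losses, which weigh large errors more heavily. For strongly convex losses they conjectured logarithmic total regret \cite{SJ12}, and later obtained it with a factor $N$ \cite{SJ15}. Subsequent work, under the names contextual recommendation and online inverse optimization, gave total regret logarithmic in $T$ \cite{BFL21,GGK21,STBO25}, then $O(N)$ \cite{Dew26,Cai26}, and finally $O(\sqrt N)$ \cite{Sak26}, also in polynomial time \cite{Gup26}. Margin-free bounds for classification depend on $N$ as well \cite{GLSW21}. With a kernel, or whenever $N\ge T$, these bounds still allow $\sqrt T$ poor predictions.

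Counting the $\varepsilon$-suboptimal rounds for all $\varepsilon$ follows the uniform-PAC criterion \cite{DLB17}. Guarantees on subsets of rounds are known from sleeping experts \cite{BM07,BL20}, where membership must be known before predicting. The set of poor rounds, however, depends on the hidden utility and is never revealed. Closest in aim are methods that hedge over a cover of the utility class \cite{Dew26}. Sequential covers \cite{BPS09,RST15} are free of the dimension, but at accuracy $\varepsilon$ the standard construction enumerates $T^{\Theta(1/\varepsilon^2)}$ candidates. To our knowledge, no polynomial-time algorithm was known to make only $\mathrm{poly}(\log T,1/\varepsilon)$ poor predictions, even with two objects per round.

Below we recall the model, give such an algorithm, and prove three lower bounds that explain the form of its guarantee.

\section{Online Preference Learning Model}

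We use the model of \cite{SJ11,SJ12}. In round $t=1,\dots,T$ the algorithm sees a context $\bx_t\in{\cal X}$, presents an object $\by_t\in{\cal Y}$, and gets back an object $\bby_t\in{\cal Y}$. The user's utility is
\[
U(\bx,\by)=\bw^{*\top}\phi(\bx,\by),
\]
where $\bw^*\in\RR^N$ is unknown and $\|\phi(\bx,\by)\|\le R$. We assume that $\{\phi(\bx,\by):\by\in{\cal Y}\}$ is compact for each $\bx$. Let $\by_t^*$ be a best object for $\bx_t$. The regret and the gain of round $t$ are
\[
r_t:=U(\bx_t,\by_t^*)-U(\bx_t,\by_t),\qquad g_t:=U(\bx_t,\bby_t)-U(\bx_t,\by_t).
\]
Neither is observed, and both are at most $B:=2R\|\bw^*\|$. Feedback is \emph{$\alpha$-informative}, with $\alpha\in(0,1]$ and slacks $\xi_t\ge0$, if
\begin{align}
\label{eq:feedback}
g_t\ge\alpha r_t-\xi_t .
\end{align}
It is \emph{noise free} if all slacks are zero. We write $\|\xi\|:=(\sum_{t=1}^T\xi_t^2)^{1/2}$. Contexts and feedback may be chosen adversarially.

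We measure the average regret on a nonempty set $S$ of rounds, and the number of poor predictions:
\[
\REG_S:=\frac1{|S|}\sum_{t\in S}r_t,\qquad \POOR_T(\varepsilon):=\#\{t\le T: r_t\ge\varepsilon B\}.
\]
Taking all rounds gives the quantity $\REG_T$ of \cite{SJ11}. We exclude the trivial case $B=0$, and $\log$ is the natural logarithm.

\section{Algorithm}

The algorithm is shown in Figure~\ref{fig:alg}. It needs $T$ and $R$, but not $\alpha$, $\varepsilon$, $\|\bw^*\|$ or the slacks. It works with the scaled features $\phi_t(\by):=\phi(\bx_t,\by)/(2R)$. Next to the perceptron vector $\bw_t$, it keeps a family of \emph{monitors}. Let $G:=\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$. There is one monitor for each
\[
i=(s,\lambda,\nu)\in\{1,\dots,T\}\times G\times G ,
\]
where $s$ is a starting round, $\lambda$ is a damping parameter, and $\nu$ is a guess of $1/\alpha$. There are $M:=T|G|^2$ monitors. Monitor $i$ has the exponent $p_i:=\lceil\log_2(3M)\rceil+2\nu$. It stores a \emph{probe} $\bv_i\in\RR^N$, a weight vector $\bu_i\in\RR^N$ and a scalar $A_i$.

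\begin{figure}[t]
\begin{algorithmic}
\STATE Set $\bw_1\leftarrow{\bf 0}$, and $\bu_i\leftarrow{\bf 0}$, $\bv_i\leftarrow{\bf 0}$, $A_i\leftarrow1$ for every monitor $i$
\FOR{$t=1$ {\bf to} $T$}
\STATE Observe $\bx_t$
\FOR{every monitor $i$}
\STATE $\by^i\leftarrow\argmax_{\by}\bu_i^\top\phi_t(\by)$, \quad $\rho_i(\by):=\bu_i^\top(\phi_t(\by^i)-\phi_t(\by))$, \quad $Z_i:=\|\bu_i\|^2+A_i$
\ENDFOR
\STATE Present an object $\by_t$ that minimizes, up to an additive $1/T$,
\[
J_t(\by):=\frac1{4M}\sum_i Z_i^{p_i-1}\rho_i(\by)^2-\frac2T\,\bw_t^\top\phi_t(\by)
\]
\STATE Receive $\bby_t$, and set $\bz_t\leftarrow\phi_t(\bby_t)-\phi_t(\by_t)$, \quad $\bw_{t+1}\leftarrow\bw_t+\bz_t$
\FOR{every monitor $i=(s,\lambda,\nu)$}
\STATE $a\leftarrow|\bv_i^\top\bz_t|/\sqrt\lambda$, \quad $\bd\leftarrow\bz_t-(\phi_t(\by^i)-\phi_t(\by_t))/p_i$, \quad $c\leftarrow\max\{0,-\bu_i^\top\bd\}$
\STATE $\bu_i\leftarrow\bu_i+\big(c+a/(3\sqrt{p_i})\big)\,\bd$, \quad $A_i\leftarrow A_i+c^2/2-a^2$
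\STATE $\bv_i\leftarrow\bv_i-(\bv_i^\top\bz_t)\,\bz_t/\lambda+{\bf 1}[t=s]\,\bz_t$
\ENDFOR
\ENDFOR
\end{algorithmic}
\caption{\label{fig:alg} Monitored Preference Perceptron.}
\end{figure}

A probe starts as a copy of the feedback direction $\bz_s$. If round $s$ was poor, the probe is correlated with $\bw^*$. It is then damped along every later direction $\bz_t$. Damping can destroy the correlation only if the later rounds that resemble the probe have a large weighted gain, and the vector $\bu_i$ is trained to prevent that. So the probes of $k$ poor rounds all stay correlated with $\bw^*$, and their sum has length proportional to $k$. But they all undergo the same linear damping, which keeps the length of their sum below $\sqrt{\lambda k}$. This bounds $k$. The sum appears only in the analysis, so the algorithm never searches over sets of rounds.

The resemblance $a$ is known only after the feedback, so it cannot be used to weigh the monitors when predicting. We get around this by having each monitor contribute the \emph{square} of its estimated regret $\rho_i(\by)$.

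Several ingredients are classical. The damping is a Widrow--Hoff step with target zero \cite{CLW96}. The correction $c$ is a passive-aggressive step \cite{CDK06}, of a kind used with preference feedback in \cite{GFT14}. The powers $Z_i^{p_i}$ form a polynomial potential \cite{CBL06}, and noise enters through $\|\xi\|$ as in \cite{FS99}.

\begin{theorem}
\label{thm:main}
Let the feedback be $\alpha$-informative and let $\Lambda:=\log T+1/\alpha$. The algorithm in Figure~\ref{fig:alg} satisfies, simultaneously for all nonempty $S\subseteq\{1,\dots,T\}$,
\begin{align}
\label{eq:subset}
\REG_S\le\frac1{\alpha|S|}\sum_{t\in S}\xi_t+\frac{16\sqrt{B(B+\|\xi\|)}}{\alpha}\left(\frac{\Lambda}{|S|}\right)^{1/4}.
\end{align}
It also satisfies
\begin{align}
\label{eq:total}
\REG_T\le\frac1{\alpha T}\sum_{t=1}^T\xi_t+\frac{\sqrt3\,B}{\alpha\sqrt T}.
\end{align}
For finite ${\cal Y}$, a round takes $O(|{\cal Y}|\,N\,T\log^3(2T))$ arithmetic operations.
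\end{theorem}

Appendix~\ref{app:main} contains the proof. Inequality \eqref{eq:total} is the bound of \cite{SJ11} up to the factor $\sqrt3$. In \eqref{eq:subset}, the set $S$ may be chosen after the run and may depend on $\bw^*$. Choosing the worst rounds gives the following.

\begin{corollary}
\label{cor:poor}
With noise free $\alpha$-informative feedback, for all $\varepsilon\in(0,1]$ and all $\ell>4$,
\[
\POOR_T(\varepsilon)\le\frac{C\Lambda}{(\alpha\varepsilon)^4},\qquad
\sum_{t=1}^T\Big(\frac{r_t}B\Big)^{\ell}\le\frac{\ell}{\ell-4}\cdot\frac{C\Lambda}{\alpha^4},\qquad
\sum_{t=1}^T\Big(\frac{r_t}B\Big)^2\le\frac{C(\Lambda T)^{1/3}}{\alpha^2},
\]
where $C$ is an absolute constant.
\end{corollary}

Thus the convex losses $r^\ell$ with $\ell>4$ admit logarithmic total regret with no dependence on $N$. The theorem also has these consequences:
\begin{itemize}
\item \emph{Classification without a margin.} Let ${\cal Y}=\{\pm1\}$, $\phi(\bx,y)=y\bx$ and $\|\bx\|\le1$, and let the feedback be the true label. Suppose a unit vector $\bw^*$ separates the sequence, with arbitrarily small margin. Then for every $\gamma$ the algorithm makes $O(\gamma^{-4}\log(2T))$ mistakes on points with $|\bw^{*\top}\bx_t|\ge\gamma$. Novikoff's bound \cite{Nov62} requires this margin of all points.
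\item \emph{Kernels.} Every stored vector is a linear combination of observed feature vectors, and only inner products are used. For finite ${\cal Y}$ the algorithm therefore runs with any kernel in time polynomial in $T$ and $|{\cal Y}|$.
\item \emph{Convex sets of objects.} The objective $J_t$ is a convex quadratic in $\phi_t(\by)$. Its Hessian has norm at most $\frac1{2M}\sum_iZ_i^{p_i}\le3/2$ by Lemma~\ref{lem:potential}, and the domain has diameter at most one. The Frank--Wolfe method has error at most $2L\Delta^2/(j+2)$ after $j$ steps on an $L$-smooth convex function over a convex set of diameter $\Delta$ \cite{Jag13}. So if the feature vectors form a convex set, $M+O(T)$ argmax calls per round suffice.
\item \emph{Structured objects with $\alpha=1$.} Here \eqref{eq:feedback} does not involve the presented object. We can run the algorithm on the convex hull of the features, and present a random object from the Frank--Wolfe mixture. This uses only argmax calls. Theorem~\ref{thm:main} then holds with each $r_t$ replaced by its expectation over that round's draw.
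\end{itemize}

\section{Lower Bounds}

We now examine three features of Theorem~\ref{thm:main}: the logarithm, the quadratic decision rule, and the dependence on slack outside $S$. All three lower bounds use $\alpha=1$ and allow randomized algorithms. They are proved in Appendices~\ref{app:log}--\ref{app:noise}.

\paragraph{The horizon}
The dependence of $\POOR_T(\varepsilon)$ on $T$ in Corollary~\ref{cor:poor} is optimal, whatever the running time.

\begin{theorem}
\label{thm:log}
Let $0<\varepsilon\le1/2$, $n:=\lfloor1/(4\varepsilon^2)\rfloor$ and $T\ge n$. For every algorithm there is a noise free instance with $|{\cal Y}|=2$ on which ${\bf E}[\POOR_T(\varepsilon)]\ge\frac n2\lfloor\log_2(T/n)\rfloor$.
\end{theorem}

\paragraph{Argmax oracles}
Call an algorithm \emph{argmax-based} if it learns about the objects of round $t$ only from the feedback and from queries $\bq\in\RR^N$. Each query returns a maximizer of $\bq^\top\phi(\bx_t,\cdot)$ with its features, and the algorithm presents one of the returned objects. Its other computations are unrestricted. The Preference Perceptron is of this kind, as are the algorithms of \cite{STBO25,Cai26,Gup26}.

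\begin{theorem}
\label{thm:oracle}
For every argmax-based algorithm with at most $Q$ queries per round, there is a noise free instance of dimension $O(T\log(2Q))$ on which ${\bf E}[\POOR_T(1/7)]\ge\sqrt T/4$.
\end{theorem}

So no new update rule for the weight vector can reduce the count from $\sqrt T$ to $\log T$. The way the object is selected has to change. The theorem also shows that the expectation in the last item of the previous section cannot be removed.

\paragraph{Persistent noise}
The bound \eqref{eq:subset} depends on $\|\xi\|$, which grows with $T$ if the user errs slightly in every round. One might hope that errors much smaller than $\varepsilon B$ do not affect $\POOR_T(\varepsilon)$. For efficient algorithms this fails under the following assumption of Brennan and Bresler \cite{BB20}.

\begin{quote}
\emph{Bipartite planted clique conjecture.} Let $n$ and $m$ be polynomially related, $k=o(\sqrt n)$ and $\kappa=o(\sqrt m)$. No randomized polynomial-time algorithm distinguishes, with advantage bounded away from zero, a uniform matrix in $\{\pm1\}^{n\times m}$ from one in which a uniformly chosen $k\times\kappa$ submatrix has been set to $+1$.
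\end{quote}

\begin{theorem}
\label{thm:noise}
Assume this conjecture, and fix $C>0$ and $\eta\in(0,1/2)$. No polynomial-time algorithm, even one given $T$ and $\varepsilon$, guarantees ${\bf E}[\POOR_T(\varepsilon)]\le\varepsilon^{-C}T^{1/2-\eta}$ on all instances with $|{\cal Y}|=2$ and $\max_t\xi_t\le\varepsilon^{3/2}B$.
\end{theorem}

\section{Conclusions}

We showed that a polynomial-time learner can limit its poor predictions to logarithmically many, in any dimension, from noise free $\alpha$-informative feedback alone. The dependence on the horizon is optimal, and argmax-based algorithms cannot attain it. We have not determined the best exponent of $1/\varepsilon$ in polynomial time, which lies between $2$ and $4$. Nor do we know whether the rate $T^{1/3}$ for the squared loss can be improved efficiently.

\appendix

\section{Proof of theorem 1}
\label{app:main}

Replace $\bw^*$ by $2R\bw^*$. Then $U(\bx_t,\by)=\bw^{*\top}\phi_t(\by)$, $\|\bw^*\|=B$ and $\|\phi_t(\by)\|\le1/2$. In particular $\|\bz_t\|\le1$ and $g_t=\bw^{*\top}\bz_t$.

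When a monitor is fixed we drop its index. We write $a_t,c_t,\bd_t$ for the values it computes in round $t$, and put $b_t:=a_t/(3\sqrt p)$. The vector $\bd_t$ is $\phi_t(\bby_t)$ minus a convex combination of $\phi_t(\by_t)$ and $\phi_t(\by^i)$, so $\|\bd_t\|\le1$.

We first record what the damping does.

\begin{lemma}
\label{lem:probe}
Every monitor has $\sum_ta_t^2\le1$. For any $\lambda,\nu\in G$ and any set $S$ of rounds, the final probes satisfy $\|\sum_{s\in S}\bv_{(s,\lambda,\nu)}\|^2\le\lambda|S|$.
\end{lemma}

\begin{proof}
Since $\lambda\ge1$ and $\|\bz_t\|\le1$, every vector $\bv$ satisfies
\begin{align}
\label{eq:damp}
\|\bv-(\bv^\top\bz_t)\bz_t/\lambda\|^2\le\|\bv\|^2-(\bv^\top\bz_t)^2/\lambda .
\end{align}
A probe is zero until it becomes $\bz_s$ at the end of round $s$. In each later round its squared norm drops by at least $a_t^2$. This gives the first claim.

Let $\bV$ be the current sum of the probes in the second claim. In a round $t\notin S$ its norm does not increase, by \eqref{eq:damp}. In a round $t\in S$ it becomes $\bV+h\bz_t$, where $h=1-\bV^\top\bz_t/\lambda$. Its squared norm then increases by at most
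\[
2h\,\bV^\top\bz_t+h^2=2\lambda h(1-h)+h^2\le\lambda(2h-h^2)\le\lambda .\qedhere
\]
\end{proof}

After $t$ rounds, $A=1-\sum_{\tau\le t}a_\tau^2+\frac12\sum_{\tau\le t}c_\tau^2$. By Lemma~\ref{lem:probe},
\begin{align}
\label{eq:Z}
Z\ge\|\bu\|^2+\frac12\sum_{\tau\le t}c_\tau^2\ge0 .
\end{align}
Next we show that the choice of $\by_t$ keeps all monitors bounded. This step holds for arbitrary feedback.

\begin{lemma}
\label{lem:potential}
At all times, $\frac1M\sum_iZ_i^{p_i}+\frac1T\|\bw_t\|^2\le3$. In particular, $Z_i\le2$ for every $i$.
\end{lemma}

\begin{proof}
Fix a monitor and a round, and drop the index $t$ from $a,b,c,\bd$. Let $\rho:=\rho_i(\by_t)$, $\bar\rho:=\rho_i(\bby_t)$ and $D:=\rho^2-\bar\rho^2$. Both $\rho$ and $\bar\rho$ lie in $[0,\|\bu\|]$, so $|D|\le Z$. Put
\[
e:=\bu^\top\bd=(1-1/p)\rho-\bar\rho .
\]
The value $Z'$ after the update satisfies
\[
Z'-Z\le2(c+b)e+(c+b)^2+c^2/2-a^2 .
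\]

Suppose $e\ge0$. Then $c=0$ and $e\le\rho-\bar\rho\le\rho+\bar\rho$, so $e^2\le D$. Using $2be\le e^2/(8p)+8pb^2$ and $(8p+1)b^2\le a^2$, we get $Z'-Z\le D/(8p)$.

Suppose $e<0$. Then $c=-e$, and $Z'-Z\le-c^2/2+b^2-a^2\le-c^2/2$. Also $\bar\rho=(1-1/p)\rho+(1/p)(pc)$, so convexity of the square gives $\bar\rho^2\le\rho^2+pc^2$. Hence $Z'-Z\le\min\{0,D/(2p)\}$.

In both cases,
\[
Z'\le Z+\frac1p\min\{D/8,\,D/2\}.
\]
If $Z>0$, let $x:=D/(4Z)\in[-1/4,1/4]$. On this interval $\exp(\min\{x/2,2x\})\le1+x$. Since $Z'\ge0$,
\[
(Z')^p\le Z^p\exp(\min\{x/2,2x\})\le Z^p+\tfrac14Z^{p-1}D .
\]
If $Z=0$, then $D=Z'=0$ and the resulting inequality holds as well.

Average this inequality over the monitors, and add $1/T$ times $\|\bw_{t+1}\|^2\le\|\bw_t\|^2+2\bw_t^\top\bz_t+1$. The quantity in the lemma increases in round $t$ by at most
\[
J_t(\by_t)-J_t(\bby_t)+1/T\le2/T .
\]
It starts at $1$, so it never exceeds $3$. Finally, $Z_i\le(3M)^{1/p_i}\le2$.
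\end{proof}

We now use the quality of the feedback.

\begin{lemma}
\label{lem:weighted}
Every monitor with $p\ge2/\alpha$ satisfies $\sum_ta_t|g_t|\le15\sqrt p\,(B+\|\xi\|)$.
\end{lemma}

\begin{proof}
No object is better than $\by_t^*$. Together with \eqref{eq:feedback}, this gives
\[
\bw^{*\top}\bd_t\ge g_t-r_t/p\ge g_t-\alpha r_t/2\ge(g_t-\xi_t)/2 .
\]
By \eqref{eq:feedback} we also have $g_t\ge-\xi_t$. So the right side is at least $-\xi_t$, and also at least $(|g_t|-3\xi_t)/2$.

The final weight vector is $\bu=\sum_t(c_t+b_t)\bd_t$. By \eqref{eq:Z} and Lemma~\ref{lem:potential}, $\|\bu\|^2\le2$ and $\sum_tc_t^2\le4$. By Lemma~\ref{lem:probe}, $\sum_tb_t^2\le1/9$. The Cauchy--Schwarz inequality yields
\[
\sqrt2B\ge\bw^{*\top}\bu\ge\frac12\sum_tb_t|g_t|-\frac32\sum_tb_t\xi_t-\sum_tc_t\xi_t\ge\frac12\sum_tb_t|g_t|-\frac52\|\xi\| .
\]
Thus $\sum_tb_t|g_t|\le5(B+\|\xi\|)$. Multiplying by $3\sqrt p$ gives the claim.
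\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:potential}, $\sum_tg_t=\bw^{*\top}\bw_{T+1}\le B\sqrt{3T}$. With \eqref{eq:feedback}, this gives \eqref{eq:total}.

Fix $S$ and let $k:=|S|$. If $\alpha<1/T$, then $\Lambda\ge k$ and \eqref{eq:subset} follows from $r_t\le B$. Otherwise choose $\nu\in G$ with $1/\alpha\le\nu<2/\alpha$. Since $M\le T^3$, the corresponding exponent satisfies $2/\alpha\le p\le7\Lambda$. Let $H:=15\sqrt p\,(B+\|\xi\|)$.

For any $s$ and any $\lambda\in G$, the probe update and Lemma~\ref{lem:weighted} show that the final probe of monitor $(s,\lambda,\nu)$ satisfies
\[
\bw^{*\top}\bv_{(s,\lambda,\nu)}\ge g_s-\frac1{\sqrt\lambda}\sum_ta_t|g_t|\ge g_s-\frac H{\sqrt\lambda}.
\]
Summing over $s\in S$ and applying Lemma~\ref{lem:probe},
\begin{align}
\label{eq:tradeoff}
\sum_{s\in S}g_s\le B\sqrt{\lambda k}+\frac{kH}{\sqrt\lambda}.
\end{align}
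Let $\lambda_0:=\sqrt k\,H/B\ge1$. At $\lambda=\lambda_0$ both terms equal $\sqrt{BH}\,k^{3/4}$. If $\lambda_0>k$, this value already exceeds the trivial bound $Bk$ on the left side. If $\lambda_0\le k$, choose $\lambda\in G$ with $\lambda_0\le\lambda<2\lambda_0$ in \eqref{eq:tradeoff}. In either case,
\[
\sum_{s\in S}g_s\le(1+\sqrt2)\sqrt{BH}\,k^{3/4}\le16\sqrt{B(B+\|\xi\|)}\,\Lambda^{1/4}k^{3/4},
\]
because $(1+\sqrt2)\sqrt{15}\cdot7^{1/4}<16$. Now \eqref{eq:subset} follows from $\alpha r_s\le g_s+\xi_s$.

For finite ${\cal Y}$, each monitor needs $O(|{\cal Y}|N+\log(2T))$ operations per round, including its contribution to all values of $J_t$. There are $O(T\log^2(2T))$ monitors.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poor}]
Applying \eqref{eq:subset} to $S=\{t:r_t\ge\varepsilon B\}$ gives $|S|\le16^4\Lambda/(\alpha\varepsilon)^4$. The second bound follows from
\[
\sum_t(r_t/B)^\ell=\int_0^1\ell\,\varepsilon^{\ell-1}\,\POOR_T(\varepsilon)\,d\varepsilon .
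\]
By \eqref{eq:subset} and \eqref{eq:total}, the $k$-th largest regret is at most $(B/\alpha)\min\{16(\Lambda/k)^{1/4},\sqrt{3T}/k\}$. Square this and sum over $k$, using the first term for $k\le k_0:=(T^2/\Lambda)^{1/3}$ and the second for $k>k_0$. The result is at most $(B/\alpha)^2(512\sqrt{\Lambda k_0}+6T/k_0)=518(B/\alpha)^2(\Lambda T)^{1/3}$.
\end{proof}

\section{Proof of theorem 2}
\label{app:log}

\begin{proof}
Let $h:=\lfloor\log_2(T/n)\rfloor$. Take $n$ knockout tournaments, each with $2^h$ players, and give all players distinct basis vectors as features. Before the run, toss a fair coin for every match to decide which of its two sub-brackets supplies the winner. Let $\bw^*$ be the sum of the feature vectors of the $n$ champions, divided by $\sqrt n$. Then $R=1$ and $B=2$.

Each round is one match, in order of play. The objects are its two players, and the user returns the winner. Any remaining rounds have zero features. The returned object is always optimal, since either it is a champion or both objects have utility zero.

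The coin of a match is independent of what the algorithm has seen. Whether the winner goes on to become a champion depends only on the coins of later matches. So, given that a match involves a champion, the algorithm presents the loser with probability $1/2$. There are $nh$ such matches, and an error in one of them costs $1/\sqrt n\ge\varepsilon B$. The expected count is therefore at least $nh/2$, and some outcome of the coins attains this.
\end{proof}

\section{Proof of theorem 3}
\label{app:oracle}

\begin{proof}
Let $n:=\lceil\sqrt T\rceil$ and $m:=\lceil32\log(2Q)\rceil$. The feature space has one shared block $\RR^n$ and one block $\RR^m$ for each round. Fix a finite set ${\cal N}$ of unit vectors in $\RR^m$ with $\max_{\bu\in{\cal N}}\bq^\top\bu\ge\|\bq\|/2$ for all $\bq\in\RR^m$. Draw $\bh_1,\dots,\bh_T$ uniformly from $\{\pm m^{-1/2}\}^m$ and $j^*$ uniformly from $\{1,\dots,n\}$, all independently.

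The objects of round $t$ use only the shared block and block $t$. The \emph{ordinary} objects have features $(\be_j,\bu/2)$, for $j\le n$ and $\bu\in{\cal N}$. One \emph{special} object has features $(\frac1n\sum_j\be_j,\bh_t)$. Let
\[
\bw^*:=\big(-\be_{j^*}/2,\ \bh_1/\sqrt T,\ \dots,\ \bh_T/\sqrt T\big).
\]
We may take $R=\sqrt2$, so $B=\sqrt{10}$. The special object has utility $1/\sqrt T-1/(2n)\ge1/(2\sqrt T)$. An ordinary object has utility at most $1/(2\sqrt T)-\frac12{\bf 1}[j=j^*]$. Hence the special object is optimal, and we let the user return it in every round. An ordinary object with $j=j^*$ has regret at least $1/2\ge B/7$.

The oracle breaks ties by a fixed order in which the special object is last. Let $\bq_t$ be block $t$ of a query. On the shared block, the largest coordinate of the query is at least its average coordinate. So the special object is returned only if $\bq_t^\top\bh_t>\|\bq_t\|/4$. For a query independent of $\bh_t$, Hoeffding's inequality bounds the probability of this by $e^{-m/32}\le1/(2Q)$.

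Consider the queries that the algorithm would make in round $t$ if the special object were absent. They are independent of $\bh_t$. By a union bound, with probability at least $1/2$ none of them returns the special object. In that case they are the actual queries, and an ordinary object is presented.

The whole interaction is independent of $j^*$. So the expected number of rounds in which an ordinary object with $j=j^*$ is presented is at least $T/(2n)\ge\sqrt T/4$. Some choice of $j^*,\bh_1,\dots,\bh_T$ attains this.
\end{proof}

\section{Proof of theorem 4}
\label{app:noise}

\begin{proof}
Suppose such an algorithm exists. Fix an integer $d\ge C/\eta$, let $m\to\infty$, and put
\[
n=m^d,\quad k=\lfloor n^{(1-\eta)/2}\rfloor,\quad \kappa=\lfloor m^{0.4}\rfloor,\quad N=4m,\quad T=n+1,\quad \varepsilon=\sqrt{\kappa/N}.
\]
Then $\varepsilon^{-C}T^{1/2-\eta}=O(m^{0.3C}n^{1/2-\eta})=o(k)$.

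Given a matrix $X\in\{\pm1\}^{n\times m}$, draw $\zeta\in\{\pm1\}^N$ uniformly. With probability $1-o(1)$ it has at least $m$ positive entries, and otherwise we stop with an arbitrary answer. Place the columns of $X$ at positions where $\zeta$ is positive, by a uniformly random injection. Fill the other $N-m$ columns with independent random signs. Insert $\zeta$ as an additional row at a uniform position $\tau$, and call the resulting rows $\zeta_1,\dots,\zeta_T$.

Draw independent random signs $\sigma_t$. Run the algorithm with ${\cal Y}=\{\pm1\}$, $\phi(\bx,y)=y\bx$, contexts $\bx_t=\sigma_t\zeta_t/\sqrt N$ and feedback $\sigma_t$. Answer ``planted'' if it presents $\sigma_\tau$ in round $\tau$.

First let $X$ be uniform. Up to total variation $o(1)$, all rows are independent and uniform. Then $\sigma_\tau$ is independent of $\bx_\tau$ and of the earlier rounds. We answer ``planted'' with probability $1/2+o(1)$.

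Now let $X$ be planted, and let $K$ be the set of positions of the planted columns. We compare with the following ideal distribution. The set $K$ is a uniform $\kappa$-subset of the columns, and $P$ is a uniform $(k+1)$-subset of the rows. Entries in $P\times K$ are $+1$, all others are independent random signs, and $\tau$ is uniform in $P$.

Given $(K,\zeta_\tau)$, the actual and ideal distributions agree. Under both, the law of $(K,\zeta_\tau)$ is invariant under column permutations, and $\zeta_\tau$ is positive on $K$. This law is therefore determined by the law of the number of positive entries of $\zeta_\tau$. Apart from the stopping event, that number is $\mathrm{Bin}(N,1/2)$ in the actual distribution and $\kappa+\mathrm{Bin}(N-\kappa,1/2)$ in the ideal one. Their total variation distance is $O(\kappa/\sqrt N)=o(1)$, so we may work with the ideal distribution.

Let $\bw^*$ be the indicator vector of $K$ divided by $\sqrt\kappa$, so that $B=2$. The returned object has utility $\mu_t:=\bw^{*\top}\zeta_t/\sqrt N$, and the other object has utility $-\mu_t$. The feedback is thus $1$-informative with $\xi_t=2\max\{0,-\mu_t\}$. For $t\in P$ we have $\mu_t=\varepsilon$, so presenting $-\sigma_t$ costs $\varepsilon B$. For $t\notin P$, Hoeffding's inequality gives
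\[
\Pr[\mu_t<-\varepsilon^{3/2}]\le\exp(-N\varepsilon^3/2)=\exp(-\Omega(m^{0.1})).
\]
Hence $\max_t\xi_t\le\varepsilon^{3/2}B$ with probability $1-o(1)$. On this event the algorithm errs in $o(k)$ rounds of $P$ in expectation. Given $K$, $P$, the rows and the signs, $\tau$ is uniform in $P$. So we answer ``planted'' with probability $1-o(1)$.

The test runs in polynomial time and has advantage $1/2-o(1)$, which contradicts the conjecture.
\end{proof}

\end{document}
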